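# Competing with the Best Division in the Region-Dividing Approach to Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

In the region-dividing approach to robust semidefinite programming, the cost of an approximation is governed by its number of subregions. This paper asks how many subregions an adaptive method needs in order to be as accurate as the best division made by $h$ hyperplanes with $B$-bit coefficients. The parameter dimension $p\ge2$ is fixed. First, the known adaptive rule, which bisects the largest active subregion across a longest edge, can need exponentially many subregions when one cut is exact. Second, a reweighting algorithm matches the best such division within $O(hB)$ rounds, each using $O((nh)^p)$ subregions, where $n$ is the number of variables. With a polylogarithmic factor more subregions, it runs in expected polynomial time, the solution of a semidefinite program being counted as one step. Third, no polynomial-time method achieves a smaller exponent of $h$ unless 3-SAT is solvable in polynomial time with the same resources. This holds for quadratic parameter dependence, even if any factor polynomial in the input length is allowed.

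**Keywords:** robust semidefinite programming, matrix dilation, adaptive division, iterative reweighting, lower bounds, computational complexity.

## 1. Introduction

A robust semidefinite programming (robust SDP) problem requires a linear matrix inequality (LMI) to hold for every value of an uncertain parameter. The region-dividing approach of Emoto–Oishi [8] and Oishi [15] cuts the parameter region into polytopes and imposes a dilated LMI at their vertices. Oishi [15] bounded its error in terms of the maximum radius of the subregions. Since uniform refinement is expensive, he also proposed to divide repeatedly an active subregion of maximum radius. He pointed out that this rule has no guarantee of efficiency.

The approach was later extended to sparse problems by Oishi–Isaka [17], to functional variables by Oishi [16], and to sums of squares by Jennawasin–Oishi [13]. Refinement at active constraints is also used by Floudas–Stein [9] for semi-infinite programs and by Bundfuss–Dür [5] for copositive programs. Recently, Ahmadi–Dash–Hua–Stellato [1] obtained convergence rates for piecewise sum-of-squares certificates on divisions fixed in advance. They search for better divisions by alternating maximization and by branch and bound.

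The guarantees in this line of work concern convergence, or accuracy as a function of the resolution. A particular problem, however, may be solved exactly by a few well-placed cuts. Two questions therefore arise. (i) Does the known adaptive rule take advantage of such cuts? (ii) How close to the best division can any efficient method come?

We answer both questions for each fixed $p\ge2$. The answer to (i) is negative: with longest-edge bisection, the rule needs at least $2^{p(k-2)}$ subregions on a problem of length $O(k)$ for which two subregions are exact (Theorem 6). The answer to (ii) is that the loss is a $p$-th power.

- The accuracy of the best division by $h$ hyperplanes with $B$-bit coefficients is reached with $O((nh)^p)$ subregions. This number does not depend on $B$, the degree, the matrix size, or the accuracy. A version with $O((nh\log 2nh)^p)$ subregions runs in expected polynomial time, given an SDP solver (Theorem 10).
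- No polynomial-time method replaces $h^p$ by $h^{p-\delta}$, even at the price of a factor polynomial in the input length, unless 3-SAT is solvable with the same resources (Theorem 14 and Corollary 15). In the hard problems, $n$ grows while $p$ and the degree stay fixed.

The second statement does not come from the NP-hardness of robust SDP. The optimal value of our hard problems is known to be zero, and only the choice of a division is hard. The closest result that we know is that of Gläser–Pfetsch [10] on the hardness of finding small branch-and-bound trees for binary programs. There the dimension of the divided space grows. We know of no earlier bound, upper or lower, relative to the best division for robust SDP.

Several of our tools are borrowed. Iterative reweighting is used as in Clarkson [7] and Brönnimann–Goodrich [4], and Matoušek [14] combined it with cuttings for range searching. Our use of Helly's theorem resembles that of Amaldi–Kann [2] for infeasible linear systems. Testing an LMI relaxation by substituting matrices for scalars is an idea found in Helton–Klep–McCullough [12]. The reduction uses the polytope of Sherali–Adams [18].

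Section 2 recalls the approach and prepares two lemmas. Section 3 treats the known adaptive rule. Section 4 gives the reweighting algorithm, and Section 5 gives the matching lower bound. Section 6 is a conclusion.

We write $e_i$ for the $i$th unit vector of $\mathbb R^p$, and $\|\cdot\|$ for the Euclidean or spectral norm. A symmetric matrix polynomial $\Phi(\theta)$ is identified with the quadratic form $v^{\mathrm T}\Phi(\theta)v$. Implied constants and degrees of polynomial bounds may depend on $p$.

## 2. The Region-Dividing Approach

### 2.1. The approximate problem

We consider
$$
P:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad E(x)\succeq O,\quad F(x,\theta)\succeq O\quad(\forall\theta\in\Theta).
$$
Here $x\in\mathbb R^n$, and $\Theta\subset\mathbb R^p$ is a convex polytope with a nonempty interior. The symmetric matrices $E$ and $F$ are affine in $x$. The $m\times m$ matrix $F$ has degree $d_i$ in $\theta_i$. We call $P$ *regular* if it is strictly feasible and has bounded level sets, which is Assumption 5 of [15]. A *division* $\Delta$ is a finite family of convex polytopes, called *subregions*, with nonempty disjoint interiors and with union $\Theta$.

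We restate the dilated LMI of [15] in terms of quadratic forms. Let $\alpha$ range over the multi-indices with $0\le\alpha_i\le d_i$. For $\alpha\neq0$, let $i(\alpha)$ be the largest $i$ with $\alpha_i>0$. Let $\xi=(\xi_\alpha)$ with $\xi_\alpha\in\mathbb R^m$. For $\Phi(\theta)=\sum_\alpha\Phi_\alpha\theta^\alpha$, define the symmetric matrix $G$ and the matrix $H(\theta)$ by
$$
\xi^{\mathrm T}G\xi=2\xi_0^{\mathrm T}\sum_\alpha\Phi_\alpha\xi_\alpha,\qquad
H(\theta)^{\mathrm T}\xi=\big(\xi_\alpha-\theta_{i(\alpha)}\xi_{\alpha-e_{i(\alpha)}}\big)_{\alpha\ne0}.
$$
A subregion $\sigma$ *certifies* $\Phi$ if some $W$ satisfies $G+H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T}\succeq O$ at all vertices of $\sigma$. Equivalently, there are linear maps $w_\alpha$, independent of $\theta$, such that
$$
\xi_0^{\mathrm T}\sum_\alpha\Phi_\alpha\xi_\alpha+\sum_{\alpha\ne0}\big(\xi_\alpha-\theta_{i(\alpha)}\xi_{\alpha-e_{i(\alpha)}}\big)^{\mathrm T}w_\alpha(\xi)\ge0\qquad(\forall\xi,\ \forall\theta\in\sigma).\tag{1}
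$$
We write $\Phi\succeq_\sigma\Phi'$ if $\sigma$ certifies $\Phi-\Phi'$. For a nonempty family $\mathcal S$ of subregions, put
$$
K(\sigma)=\{x\mid E(x)\succeq O,\ F(x,\cdot)\succeq_\sigma0\},\qquad
\operatorname{val}\mathcal S=\inf\Big\{c^{\mathrm T}x\ \Big|\ x\in\bigcap_{\sigma\in\mathcal S}K(\sigma)\Big\}.
$$
Then $\operatorname{val}\Delta$ is the optimal value of the approximate problem of [15], and $\operatorname{val}\Delta-\min P$ is its *error*.

**Proposition 1.** *The polynomials certified by $\sigma$ form a closed convex cone. They are positive semidefinite on $\sigma$ and are certified by every subregion contained in $\sigma$. A block-diagonal polynomial is certified if and only if each block is.*

*Proof.* The cone property and the monotonicity are clear from (1). Semidefiniteness follows on putting $\xi_\alpha=\theta^\alpha v$. For the last claim, add the inequalities (1) of the blocks or, conversely, restrict $\xi$ to one block.

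For closedness, it suffices to show that $W$ stays bounded when $\Phi$ does. Otherwise, normalization gives in the limit a $W\ne O$ with $H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T}\succeq O$ on $\sigma$. For $\theta\in\sigma$, the vector $\xi=(\theta^\alpha v)$ satisfies $H(\theta)^{\mathrm T}\xi=0$ and hence lies in the kernel of this matrix. Thus $H(\theta)W^{\mathrm T}\xi=0$, and $W^{\mathrm T}\xi=0$ because $H(\theta)$ has full column rank. These vectors $\xi$ span the whole space, a contradiction. □

### 2.2. Preliminary results

In this subsection $d_1=\dots=d_p=2$, as in all our examples. The letters $f,g$ denote linear forms in $v\in\mathbb R^m$. The letter $\gamma$ denotes an affine function $\gamma_0+\sum_i\gamma_i\theta_i$. The first lemma supplies certificates.

**Lemma 2.** *A subregion $\sigma$ certifies each of the following forms:*

*(a) $v^{\mathrm T}A(\theta)v$, if $A$ is affine and positive semidefinite on $\sigma$;*

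*(b) $(\gamma f+g)^2$;*

*(c) $(\rho^2-\gamma^2)f^2$, if $|\gamma|\le\rho$ on $\sigma$;*

*(d) $(\gamma^2-\rho^2)f^2$, if $|\gamma|\ge\rho>0$ on $\sigma$.*

*Proof.* Put $v=\xi_0$ and $z=\gamma_0\xi_0+\sum_i\gamma_i\xi_{e_i}$. Write $\equiv$ for equality modulo expressions of the form of the second sum in (1). For any linear form $\ell(\xi)$ independent of $\theta$, we have $f(z)\ell\equiv\gamma(\theta)f(v)\ell$. For $i\ge j$, we have
$$
f(v)f(\xi_{e_i+e_j})\equiv\theta_if(v)f(\xi_{e_j})\equiv f(\xi_{e_i})f(\xi_{e_j}).
$$
The first term of (1) is linear in $\Phi$. By these relations, it is equivalent to $v^{\mathrm T}A(\theta)v$ when $\Phi=A$ is affine, and to $f(z)^2$ when $\Phi=\gamma^2f^2$. This proves (a).

In case (b), the first term is equivalent to $(f(z)+g(v))^2$. In case (c), it is equivalent to
$$
\rho^2f(v)^2-f(z)^2\equiv(\rho^2-\gamma^2)f(v)^2+\big(f(z)-\gamma f(v)\big)^2\ge0 .
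$$
For (d), we may assume $\gamma\ge\rho$ on $\sigma$. Then apply (a) and (b) to $\gamma^2-\rho^2=(\gamma-\rho)^2+2\rho(\gamma-\rho)$. □

The second lemma rules out certificates. For $a,b,s\in\mathbb R^p$ and a $2\times m$ matrix $V$ with columns $V_1,\dots,V_m$, define
$$
T_i=\begin{bmatrix}a_i&s_i\\ s_i&b_i\end{bmatrix},\qquad T^\alpha=T_p^{\alpha_p}\cdots T_1^{\alpha_1},\qquad
\langle\Phi\rangle=\sum_\alpha\operatorname{tr}\big(T^\alpha V\Phi_\alpha V^{\mathrm T}\big).
$$
Let $f(V)\in\mathbb R^2$ be the result of substituting $V_j$ for $v_j$ in $f$, and let $\gamma(T)=\gamma_0I+\sum_i\gamma_iT_i$. For affine $\gamma,\gamma'$, the definition gives
$$
\langle\gamma\gamma'fg\rangle=\tfrac12f(V)^{\mathrm T}\big[\gamma(T)\gamma'(T)+\gamma'(T)\gamma(T)\big]g(V).\tag{2}
$$
In particular, $\langle(\gamma f+g)^2\rangle=\|\gamma(T)f(V)+g(V)\|^2$.

**Lemma 3.** *Suppose that $\sigma$ contains $a+2s$, $a-2s$, and $(4b-a)/3$. Then $\langle\Phi\rangle\ge0$ for every $V$ and every $\Phi$ certified by $\sigma$. Moreover, $\|\gamma(T)\|\le\max_\sigma|\gamma|$.*

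*Proof.* Call the three points $\theta^{(1)},\theta^{(2)},\theta^{(3)}$. Put $\eta_{1}=(1,\frac12)^{\mathrm T}/\sqrt2$, $\eta_{2}=(1,-\frac12)^{\mathrm T}/\sqrt2$, and $\eta_3=(0,\sqrt3/2)^{\mathrm T}$. Then
$$
\sum_l\eta_l\eta_l^{\mathrm T}=I,\qquad\sum_l\theta_i^{(l)}\eta_l\eta_l^{\mathrm T}=T_i .
$$
This gives the norm bound. Now evaluate (1) at $\theta=\theta^{(l)}$ and $\xi_\alpha=(T^\alpha V)^{\mathrm T}\eta_l$, and sum over $l$. The first terms add up to $\langle\Phi\rangle$. We can write $w_\alpha(\xi)=\Omega_\alpha^{\mathrm T}\eta_l$ with $\Omega_\alpha$ independent of $l$. With $i=i(\alpha)$, the remaining terms indexed by $\alpha$ therefore add up to $\operatorname{tr}[(T^\alpha-T_iT^{\alpha-e_i})V\Omega_\alpha^{\mathrm T}]=0$. □

## 3. A Lower Bound for the Maximum-Active-Radius Rule

A subregion is *active* at a minimizer of the approximate problem if one of its vertex LMIs is singular there. Algorithm 11 of [15] repeatedly divides an active subregion of maximum radius into two parts of small radii. The radius of a box is half the length of its longest edge.

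We take $\Theta=[0,1]^p$, start from $\{\Theta\}$, and understand the dividing step as bisection of a longest edge. Minimizers may be chosen and ties broken arbitrarily.

For an integer $k\ge2$, put $\kappa=2^{-k-2}$, $a=(\kappa,\dots,\kappa)^{\mathrm T}$, and $b=a+2\kappa e_1$. Define
$$
\Phi=\frac4{\kappa^2}\Big(\|\theta-a\|^2v_1^2+\|\theta-b\|^2v_2^2+2\kappa(\theta_2-\kappa)v_1v_2\Big),\qquad
\Psi=(\theta_1u_1+\theta_2u_2+u_3)^2 .
$$
These are forms in $v\in\mathbb R^2$ and $u\in\mathbb R^3$. Our example has $n=2$ and $m=5$:
$$
\begin{aligned}P_k:\quad&\text{minimize}&&y\\
&\text{subject to}&&0\le z\le1,\quad(1+z)\Phi+yI\succeq O,\quad\Psi+z(u_1^2+u_2^2)\succeq O\quad(\forall\theta\in\Theta).\end{aligned}
$$
The error comes from $\Phi$ and is located in one corner. The role of $\Psi$ is to keep large subregions active.

**Lemma 4.** *A subregion certifies $\Phi$ if it lies in $\{\theta_1\le2\kappa\}$ or in $\{\theta_i\ge2\kappa\}$ for some $i$. If it contains $[0,4\kappa]^p$ and certifies $\Phi+yI$, then $y\ge1$.*

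*Proof.* Suppose $\theta_i\ge2\kappa$ on $\sigma$. Lemma 2 gives $\|\theta-a\|^2v_1^2\succeq_\sigma\kappa^2v_1^2$ and $\|\theta-b\|^2v_2^2\succeq_\sigma(\theta_2-\kappa)^2v_2^2$. Hence
$$
(\kappa^2/4)\Phi\succeq_\sigma\big(\kappa v_1+(\theta_2-\kappa)v_2\big)^2\succeq_\sigma0 .
$$
If $\theta_1\le2\kappa$ on $\sigma$, exchange the roles of $(a,v_1)$ and $(b,v_2)$.

For the second claim, use Lemma 3 with the present $a,b$, with $s=-(\kappa/2)e_2$, and with $V=I$. We obtain $\langle\Phi\rangle=4(\frac14+\frac14-1)=-2$ and $\langle I\rangle=2$. □

**Lemma 5.** *Let $\sigma$ be a box with half-widths $r_1,\dots,r_p$ and radius $r$. The least $z$ for which $\sigma$ certifies $\Psi+z(u_1^2+u_2^2)$, denoted by $\zeta(\sigma)$, satisfies*
$$
\tfrac38r_1r_2\le\zeta(\sigma)\le2r^2 .
$$

*Proof.* Let $\theta^{\rm c}$ be the center, $t=\theta-\theta^{\rm c}$, and $g=\theta_1^{\rm c}u_1+\theta_2^{\rm c}u_2+u_3$. Expansion shows that
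$$
\begin{aligned}
&\tfrac12\sum_{\epsilon=\pm1}\big((t_1+\epsilon t_2)(u_1+\epsilon u_2)+g\big)^2+\tfrac14\sum_{\epsilon=\pm1}(t_1+\epsilon t_2)^2(u_1-\epsilon u_2)^2\\
&\qquad=\Psi+\big(\tfrac12t_1^2+\tfrac32t_2^2\big)u_1^2+\big(\tfrac32t_1^2+\tfrac12t_2^2\big)u_2^2 .
\end{aligned}
$$
The upper bound follows from Lemma 2(b) and (c).

For the lower bound, apply Lemma 3 with $\theta^{\rm c}-r_1e_1$, $\theta^{\rm c}+(r_1/2)e_1$, and $(r_2/2)e_2$ in the roles of $a$, $b$, and $s$. Take $V_1=(1,0)^{\mathrm T}$, $V_2=(0,-1)^{\mathrm T}$, and $V_3=-T_1V_1-T_2V_2$. By (2),
$$
\langle\Psi\rangle=\|T_1V_1+T_2V_2+V_3\|^2+V_1^{\mathrm T}(T_2T_1-T_1T_2)V_2=-\tfrac34r_1r_2,
$$
while $\langle u_1^2+u_2^2\rangle=2$. □

**Theorem 6.** *Let $p\ge2$. The problem $P_k$ is regular and has minimum value zero. One cut makes its approximation exact, and so do $p(k+1)$ suitable longest-edge bisections. However, every division with error less than one generated by the rule above has at least $2^{p(k-2)}$ subregions.*

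*Proof.* By Lemma 5, $\Theta$ certifies the constraint on $\Psi$ with $z=1/2$, and hence so does every subregion. By Lemma 4, $(y,z)=(0,1/2)$ is therefore feasible after the cut $\theta_1=2\kappa$. It is also feasible after the box containing the origin has been bisected $p(k+1)$ times. Indeed, that box is then $[0,2\kappa]^p$, and each other box lies in some $\{\theta_i\ge2\kappa\}$. The $(1,1)$ entry of $\Phi(a)$ is zero, so every feasible $y$ is nonnegative. The point $(1,1/2)$ is strictly feasible. This proves all but the last claim.

Let $\Delta$ be a generated division in which some box contains $C=[0,4\kappa]^p$. Let $y_\Delta$ be the least $y$ for which all its boxes certify $\Phi+yI$. It is finite by Lemma 2 and at least one by Lemma 4. The approximate problem minimizes $y$ subject to
$$
y\ge(1+z)y_\Delta,\qquad\max_{\sigma\in\Delta}\zeta(\sigma)\le z\le1 .
$$
Its value is thus at least one. Every minimizer has $z=\zeta(\sigma^*)$, where $\sigma^*$ maximizes $\zeta$. The box $\sigma^*$ is active, since otherwise its LMIs would still hold for a smaller $z$.

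Let $\bar r$ be the maximum radius in $\Delta$, and let $r^*$ be the radius of $\sigma^*$. The edges of a generated box differ by a factor of at most two. Lemma 5 therefore gives $2(r^*)^2\ge\frac3{32}\bar r^2$, so $r^*>\bar r/8$. All radii are powers of two, and hence $r^*\ge\bar r/4$. Thus the box selected by the rule has radius at least $\bar r/4$.

The box containing the origin equals $C$ after it has been bisected $pk$ times. The error cannot fall below one before $C$ itself is selected. At that moment $\bar r\le4\cdot2\kappa$, so every edge has length at most $16\kappa=2^{2-k}$. Comparison of volumes completes the proof. □

## 4. Adaptive Division by Reweighting

This section applies to every problem $P$. It uses only that $K(\sigma)$ is convex and grows when $\sigma$ shrinks.

### 4.1. Supports

A *support* of $\Delta$ is an inclusion-minimal nonempty subfamily $\mathcal S$ with $\operatorname{val}\mathcal S=\operatorname{val}\Delta$. One can be found with at most $|\Delta|+1$ SDPs, by going through the subregions and deleting each one whose removal preserves the value.

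**Lemma 7.** *A support $\mathcal S$ of $\Delta$ has at most $n+1$ members. If a division $\Delta^*$ satisfies $\operatorname{val}\Delta^*<\operatorname{val}\Delta$, then some member of $\mathcal S$ is contained in no subregion of $\Delta^*$.*

*Proof.* The convex sets $K(\sigma)\cap\{x\mid c^{\mathrm T}x<\operatorname{val}\Delta\}$, $\sigma\in\mathcal S$, have no common point. By Helly's theorem, the same is true of at most $n+1$ of them. Minimality gives the first claim.

If every member of $\mathcal S$ lay in a subregion of $\Delta^*$, every $x$ feasible for $\Delta^*$ would be feasible for $\mathcal S$. This would give $\operatorname{val}\Delta=\operatorname{val}\mathcal S\le\operatorname{val}\Delta^*$. □

The defect shown in Section 3 is removed by dividing a whole support, much as in [9].

**Proposition 8.** *Suppose that a way of cutting each subregion in two is prescribed. Start from $\{\Theta\}$, and in each round cut all members of a support. If $\Delta^*$ is obtained from $\{\Theta\}$ by $h$ prescribed cuts, then a value at most $\operatorname{val}\Delta^*$ is reached with at most $(n+1)h+1$ subregions.*

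*Proof.* A node of the prescribed binary tree that lies in no subregion of $\Delta^*$ is one of the $h$ nodes cut to form $\Delta^*$. By Lemma 7, each round starting with a value above $\operatorname{val}\Delta^*$ cuts a new such node. Hence there are at most $h$ of these rounds. □

### 4.2. Competing with arbitrary cuts

Let $h,B\ge1$ be integers. Let $\mathcal H$ be the set of affine functions on $\mathbb R^p$ with integer coefficients of modulus at most $2^B$. Then $\ln|\mathcal H|\le(p+1)(B+1)$. A function *crosses* a polytope if it takes both positive and negative values there.

Let $\mathcal D(h,B)$ be the class of divisions all of whose facets, except those on the boundary of $\Theta$, lie in at most $h$ hyperplanes defined by members of $\mathcal H$. Put
$$
\operatorname{val}_{h,B}=\min_{\Delta\in\mathcal D(h,B)}\operatorname{val}\Delta .
$$
A division into $J$ subregions made by successive cuts needs at most $J-1$ hyperplanes. One into simplices or boxes needs at most $2pJ$. The following algorithm builds a new division in every round.

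**Algorithm 9.**

0. Give weight one to each member of $\mathcal H$. Put $q=2(n+1)h$.
1. Construct a division $\Delta$ such that the functions crossing any one subregion carry at most the fraction $1/q$ of the total weight.
2. Compute $\operatorname{val}\Delta$ and a support $\mathcal S$.
3. Double the weight of every function that crosses some member of $\mathcal S$.
4. After $6h(p+1)(B+1)$ rounds, return the division of least value found. Until then, go to Step 1. □

We use three published results, each in fixed dimension.

- *Cuttings* [6, 14]. For a finite weighted family of hyperplanes and $q\ge1$, the space $\mathbb R^p$ can be divided into $O(q^p)$ possibly unbounded simplices, each crossed by at most the fraction $1/q$ of the weight.
- *Nets* [11]. Given a probability measure and a set system of bounded VC dimension, $O(q\log q)$ independent samples meet every set of measure above $1/q$ with probability at least $1/2$.
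- *Counting* [3]. The integer points of a rational polytope can be counted in polynomial time.

For a problem with rational data, $|P|$ denotes its binary length.

**Theorem 10.** *Algorithm 9 returns a division $\Delta$ with $\operatorname{val}\Delta\le\operatorname{val}_{h,B}$. Step 1 can always be carried out with $O((nh)^p)$ subregions. For fixed $p$ and rational data, it can be carried out with $O((nh\log2nh)^p)$ subregions so that the algorithm takes expected time polynomial in $|P|$, $h$, and $B$. Here, computing and comparing SDP values count as single steps.*

*Proof.* Let $\Delta^*\in\mathcal D(h,B)$ attain $\operatorname{val}_{h,B}$, and fix at most $h$ functions in $\mathcal H$ defining its hyperplanes. A subregion crossed by none of them lies in a single subregion of $\Delta^*$, because its interior is connected and meets no facet of $\Delta^*$.

Suppose that the first $t$ rounds all give values above $\operatorname{val}\Delta^*$. By Lemma 7, one of the fixed functions is doubled in each round. So one of them has weight at least $2^{t/h}$. On the other hand, each round multiplies the total weight by at most $1+(n+1)/q=1+1/(2h)$. Therefore
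$$
2^{t/h}\le|\mathcal H|\,e^{t/(2h)} .
$$
Since $\ln2-\frac12>\frac16$, we obtain $t<6h(p+1)(B+1)$. This proves the first claim.

For the second claim, intersect a cutting with $\Theta$ and discard the pieces without interior.

For the last claim, we store the weights implicitly. The weight of a function depends only on its signs at the vertices of the members of earlier supports. These signs split the coefficient space $\mathbb R^{p+1}$ into polynomially many relatively open polyhedra. We can enumerate them and count the members of $\mathcal H$ in each. Hence we can compute the weight crossing a given subregion. We can also sample from $\mathcal H$ in proportion to weight, by choosing a polyhedron and then halving coordinate ranges according to the counts.

Draw $O(q\log q)$ functions in this way. Inside a fixed simplex containing $\Theta$, take the barycentric subdivision of the arrangement of their hyperplanes. It has $O((q\log q)^p)$ simplices, and no sampled function crosses any of them. Crossing a given simplex is a Boolean combination of $2(p+1)$ linear inequalities in the coefficients, so the corresponding set system has bounded VC dimension. With probability at least $1/2$, the full-dimensional intersections of the simplices with $\Theta$ thus meet the requirement of Step 1. We check this and resample if necessary.

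Each division is built from $\Theta$ and members of $\mathcal H$ alone. Hence the lengths of its coordinates do not accumulate over the rounds. □

## 5. A Lower Bound on the Exponent

Proposition 8 is linear in $h$, whereas Theorem 10 has the exponent $p$. We now show that this loss comes with the freedom to choose the cuts. Throughout, $p\ge2$ is fixed and $\Theta=[0,1]^p$.

### 5.1. A constraint that forces thin subregions

We construct a constraint that is certified by $O(N)$ parallel strips but has length polynomial in $\log N$. Let $N\ge2$ be an integer and put $L=2^{p-1}$. For $\lambda\in\{1,\dots,L\}$, define
$$
X_\lambda(\theta)=N(\theta_1+\lambda\theta_2+\dots+\lambda^{p-1}\theta_p).
$$
On $\Theta$ we have $0\le X_\lambda\le R:=pL^{p-1}N$. Let $k$ be the least even integer with $2^k\ge20pN^p$, and let $K$ be the least integer with $2^K\ge(4R)^k$. Put
$$
\Lambda=k(4R)^{3k},\qquad\Gamma=2(k+1)R^{2k}+2K+1 .
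$$

Let $X=X_\lambda$, and let $Z$ be any affine function. We use variables $v_0,\dots,v_k,u_1,\dots,u_K$ and write $u_0=v_0$. Define
$$
\beta(v)=2^{-k}\sum_{j=0}^k(-1)^j\binom kjv_jv_{k-j},
$$
which is the classical apolar invariant, and
$$
\varphi=\Lambda\sum_{j=0}^{k-1}(v_{j+1}-Xv_j)^2+v_0^2+\theta_1\beta(v)+\sum_{j=0}^{K-1}2^{K-1-j}(u_{j+1}-Zu_j)^2+u_K^2.\tag{3}
$$
This form is quadratic in $\theta$. The term $\theta_1\beta(v)$ vanishes when $v_j=X^jv_0$. Under the substitution of Lemma 3, it becomes a $k$-fold commutator, which detects the variation of $X$ on a subregion. The last two terms switch the constraint off where $|Z|\ge2$.

**Lemma 11.** *A subregion $\sigma\subset\Theta$ certifies $\varphi$ if $X$ varies by at most $1/2$ on $\sigma$, or if $|Z|\ge2$ on $\sigma$. In particular, $\varphi$ is positive semidefinite on $\Theta$.*

*Proof.* Put $r_j=v_{j+1}-Xv_j$. Suppose that $x_0\in[0,R]$ and $w\in[1,4R]$ are such that $\tilde X=(X-x_0)/w$ satisfies $|\tilde X|\le1/4$ on $\sigma$. We first show
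$$
\Lambda\sum_jr_j^2+w^kv_0^2+\theta_1\beta(v)\succeq_\sigma0.\tag{4}
$$

Let $\mathcal L$ be the linear functional on polynomials in $t$ of degree at most $k$ given by $\mathcal L(t^j)=v_j$. Put $\tilde v_j=\mathcal L\big(((t-x_0)/w)^j\big)$, so that $\tilde v_0=v_0$. We obtain $\beta(v)$ by applying $\mathcal L$ in each variable to $((t-t')/2)^k$. Therefore $\beta(v)=w^k\beta(\tilde v)$. Since $\binom kj\le2^{k-1}$, we also have $|\beta(\tilde v)|\le\frac12\|\tilde v\|^2$.

For $j<k$, the new residuals are
$$
\tilde r_j:=\tilde v_{j+1}-\tilde X\tilde v_j=w^{-j-1}\sum_{i=0}^j\binom ji(-x_0)^{j-i}r_i .
$$
Thus $\tilde r=Cr$ for a constant $k\times k$ matrix $C$ whose rows have norm at most $(1+R)^k\le(4R)^k$. It follows that $\Lambda I-w^kC^{\mathrm T}C\succeq O$. Every constant linear combination of the $r_j$ has the form $Xf+g$. Lemma 2(b) therefore gives
$$
\Lambda\sum_jr_j^2\succeq_\sigma w^k\sum_j\tilde r_j^2 .
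$$
Dropping the squares $(\tilde X\tilde v_j)^2$, again by Lemma 2(b), we get
$$
\sum_j\tilde r_j^2+v_0^2+\theta_1\beta(\tilde v)\succeq_\sigma\|\tilde v\|^2-2\tilde X\sum_{j<k}\tilde v_j\tilde v_{j+1}+\theta_1\beta(\tilde v).
$$
The right-hand side is affine in $\theta$ and is at least $(1-\frac12-\frac12)\|\tilde v\|^2=0$ on $\sigma$. By Lemma 2(a), it is certified. This proves (4).

If $X$ varies by at most $1/2$, apply (4) with $w=1$ and with $x_0$ the midpoint of the range of $X$. The other terms of (3) are certified by Lemma 2(b).

If $|Z|\ge2$, apply (4) with $x_0=0$ and $w=4R$. By Lemma 2(b) and (d),
$$
\begin{aligned}(u_{j+1}-Zu_j)^2&=2\big(u_{j+1}-\tfrac12Zu_j\big)^2+\tfrac12(Z^2-4)u_j^2+2u_j^2-u_{j+1}^2\\&\succeq_\sigma2u_j^2-u_{j+1}^2 .\end{aligned}
$$
By telescoping, the last two terms of (3) together are $\succeq_\sigma2^Kv_0^2\succeq_\sigma w^kv_0^2$, as required.

Finally, $\Theta$ is covered by subregions on which $X$ varies by at most $1/2$. Hence $\varphi$ is positive semidefinite on $\Theta$. □

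**Lemma 12.** *Let $\tau\subset\Theta$ be a convex polytope of volume at least $N^{-p}$. Suppose that $|Z|\le1$ on $\tau$ and that $X$ varies by at least $12$ on $\tau$. Then $\tau$ does not certify $\Gamma\varphi+I$.*

*Proof.* The volume of a convex polytope is at most its inradius times its surface area. The surface area of $\tau$ is at most that of $\Theta$, namely $2p$. Hence $\tau$ contains a ball of radius $\rho=N^{-p}/(2p)$. Let $a$ be its center.

Choose $b'\in\tau$ with $|X(b')-X(a)|\ge6$, and put
$$
b=a+\tfrac34(b'-a),\qquad s=\tfrac\rho4\big(e_1-\lambda^{-1}e_2\big).
$$
Then $a\pm2s\in\tau$ and $(4b-a)/3=b'\in\tau$, so Lemma 3 applies. We have $|X(b)-X(a)|\ge4$. Since $X(s)=0$, the matrix $X(T)$ is diagonal with entries $X(a)$ and $X(b)$. Also $\|Z(T)\|\le1$.

Put $V_0=(1,-1)^{\mathrm T}$. Substitute $X(T)^jV_0$ for $v_j$ and $Z(T)^jV_0$ for $u_j$. By (2), both sums of squares in (3) evaluate to zero, and $\langle v_0^2+u_K^2\rangle\le4$. Moreover,
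$$
\langle\theta_1\beta\rangle=2^{-k}\sum_j(-1)^j\binom kjV_0^{\mathrm T}X(T)^jT_1X(T)^{k-j}V_0
=-\frac\rho2\Big(\frac{X(b)-X(a)}2\Big)^k .
$$
Indeed, the diagonal entries of $T_1$ contribute zero, its off-diagonal entries equal $\rho/4$, and $k$ is even. The last expression is at most $-2^k\rho/2\le-5$.

Hence $\langle\varphi\rangle\le-1$. Since $\langle I\rangle\le2(k+1)R^{2k}+2K<\Gamma$, we obtain $\langle\Gamma\varphi+I\rangle<0$. Lemma 3 completes the proof. □

### 5.2. A reduction from satisfiability

We arrange that a satisfiable formula needs strips in only one direction at each place, whereas an unsatisfiable formula needs $p$ independent directions somewhere.

Consider a 3-CNF formula with $\nu\ge p+1$ variables. Let $Q$ be the set of families $\mu=(\mu_S)$, indexed by the sets $S$ of at most $p+1$ variables, with the following properties:

- each $\mu_S$ is a probability distribution on $\{0,1\}^S$;
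- for $S'\subset S$, the distribution $\mu_{S'}$ is the marginal of $\mu_S$;
- an assignment violating a clause whose variables lie in $S$ has $\mu_S$-probability zero.

This is a Sherali–Adams polytope [18] of polynomial size. A satisfying assignment gives a point of $Q$ consisting of point masses.

**Lemma 13.** *If the formula is unsatisfiable and $\mu\in Q$, then some set $S$ of $p-1$ variables has $p$ assignments, each of probability at least $3^{1-p}$.*

*Proof.* We show by induction on $j\le p-1$ that some set $S$ of size $j$ has $j+1$ assignments of probability at least $3^{-j}$. The case $j=0$ is trivial.

Let $j\le p-2$, and condition on one of the $j+1$ assignments. Give every variable its more probable conditional value. The resulting assignment violates some clause. That clause and $S$ together involve at most $p+1$ variables, so the clause holds with conditional probability one. Hence one of its variables differs from its given value with conditional probability at least $1/3$.

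This variable is not in $S$, and we add it to $S$. Both extensions of the chosen assignment have probability at least $3^{-j-1}$. Each of the other $j$ assignments has an extension of probability at least $3^{-j}/2$. □

**Theorem 14.** *Fix $p\ge2$. Let a 3-CNF formula with $\nu\ge p+1$ variables and an integer $N\ge2$ be given, and put $M=\binom\nu{p-1}$. In time polynomial in the length of the formula and in $\log N$, one can either find the formula unsatisfiable or construct a regular problem $P$ on $[0,1]^p$. This problem is quadratic in $\theta$, has $\min P=0$, and satisfies the following.*

*(a) If the formula is satisfiable, some division with at most $2MR=O(MN)$ subregions has error zero. It is made by successive cuts and belongs to $\mathcal D(2MR,\lceil\log_22MR\rceil)$.*

*(b) If the formula is unsatisfiable, every division with error less than one has at least $(N/12)^p/(2M)$ subregions, whatever their shapes.*

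*Proof.* Test by linear programming whether $Q$ is empty. If it is, the formula is unsatisfiable. Otherwise, list the sets of $p-1$ variables as $S_1,\dots,S_M$. Number the assignments of each set by $\lambda=1,\dots,L$, and write $\mu_{j\lambda}$ for their probabilities. Let $\varphi_{j\lambda}$ be the form (3) with
$$
X=X_\lambda,\qquad Z=Z_j:=4M\theta_1-4j+2 .
$$
The set $\{|Z_j|\le2\}$ is the slab $(j-1)/M\le\theta_1\le j/M$. Consider
$$
\begin{aligned}P:\quad&\text{minimize}&&y\\
&\text{subject to}&&\mu\in Q,\quad y\ge0,\quad3^{p-1}\mu_{j\lambda}\Gamma\varphi_{j\lambda}+yI\succeq O\quad(\forall j,\lambda,\ \forall\theta\in\Theta).\end{aligned}
$$
The last constraints are the diagonal blocks of $F$. The block sizes and the binary lengths of $\Lambda$, $\Gamma$, and $2^K$ are $O(\log^2N)$, which gives the time bound.

By Lemma 11, $\min P=0$. We express $\mu$ in coordinates on the affine hull of $Q$, found by linear programming, and omit the inequalities that are tight throughout $Q$. A relative interior point of $Q$ together with $y=1$ is then strictly feasible. The level sets are bounded, so $P$ is regular.

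(a) Take $y=0$ and the point masses of a satisfying assignment. For each $j$, only one $\mu_{j\lambda}$ is nonzero, say for $\lambda=\lambda_j$. Cut $\Theta$ into the $M$ slabs. Then cut the $j$th slab by the hyperplanes $2X_{\lambda_j}=1,2,\dots,2R-1$. A piece of this slab certifies $\varphi_{j\lambda_j}$ by the first condition of Lemma 11. For $i\neq j$, it certifies $\varphi_{i\lambda_i}$ by the second condition. All other blocks vanish, so the value is zero. The numbers of pieces and of hyperplanes, and the moduli of the coefficients, are all at most $2MR$.

(b) Suppose $\operatorname{val}\Delta<1$, and take $(\mu,y)$ feasible for $\Delta$ with $y<1$. By Lemma 13, there are an index $j$ and $p$ distinct values of $\lambda$ with $3^{p-1}\mu_{j\lambda}\ge1$. Divide the corresponding blocks by these numbers and add nonnegative multiples of $I$. It follows that every $\sigma\in\Delta$ certifies $\Gamma\varphi_{j\lambda}+I$ for all these $\lambda$.

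Put $\tau=\sigma\cap\{|Z_j|\le1\}$ and suppose that its volume exceeds $(12/N)^p$. The $p$ functions $X_\lambda$ define a linear map whose determinant is $N^p$ times a nonzero integer Vandermonde determinant. The image of $\tau$ thus has volume above $12^p$, so one of these functions varies by more than $12$ on $\tau$. Since $\tau$ inherits the certificates of $\sigma$, this contradicts Lemma 12.

Hence every subregion meets $\Theta\cap\{|Z_j|\le1\}$ in volume at most $(12/N)^p$. That set has volume $1/(2M)$, and the claim follows. □

**Corollary 15.** *Fix $p\ge2$ and $\delta>0$. Consider an algorithm whose input consists of $h$, $B$, and a regular problem $P$ on $[0,1]^p$ that is quadratic in $\theta$ and has rational data. Suppose that it runs in time polynomial in $|P|$, $h$, and $B$, and returns a division $\Delta$ and a value $\bar y\le+\infty$ with*
$$
|\Delta|\le\operatorname{poly}(|P|,B)\,h^{p-\delta},\qquad\operatorname{val}\Delta\le\bar y\le\operatorname{val}_{h,B}+\tfrac12 .
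$$
*Then $\mathrm P=\mathrm{NP}$. If the algorithm is randomized with bounded error, the conclusion is $\mathrm{NP}\subseteq\mathrm{BPP}$. If it calls an SDP solver at unit cost, 3-SAT is solvable in deterministic or randomized polynomial time, respectively, with the same solver.*

*Proof.* We may assume $\delta<1$. Given a formula of length $\ell\ge2$, apply Theorem 14 with $N=\ell^A$, where $A$ is a constant integer. If a problem is produced, run the algorithm with $h=2MR$ and $B=\lceil\log_2h\rceil$. It returns at most $\operatorname{poly}(\ell,\log N)N^{p-\delta}$ subregions, and this polynomial does not depend on $A$. For a sufficiently large $A$, the number is less than $(N/12)^p/(2M)$. Hence $\bar y\le1/2$ if the formula is satisfiable, and $\bar y\ge1$ if it is not. □

The polynomial-time version of Algorithm 9 uses at most $\operatorname{poly}(|P|)\,h^{p+\delta}$ subregions for every $\delta>0$. Consequently, $p$ is the exact threshold exponent, provided that 3-SAT cannot be solved in randomized polynomial time with an SDP solver.

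## 6. Conclusion

Adaptive division has been compared with the best division of the same problem. Bisecting the largest active subregion can be exponentially wasteful. Dividing a whole support loses only the factor $n+1$ when the cuts are prescribed. When the cuts are arbitrary hyperplanes of bounded bit length, reweighting reaches the accuracy of the best $h$ of them with $O((nh)^p)$ subregions. For each fixed $p\ge2$, the exponent of $h$ is optimal among polynomial-time methods under the complexity assumption stated above.

Two questions remain. The lower bound lets $n$ grow, so a smaller exponent may be possible for fixed $n$, and in particular for polynomial optimization. We also do not know whether the factor $n^p$ is necessary.
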